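# The power cost of general multiple tests for heteroscedastic functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple test names a false local hypothesis, whereas a global test only reports that one exists. We ask how many more observations this can cost when the groups have arbitrary covariance functions. We answer the question for the integrated Hotelling-type tests of Munko, Ditzhaus, Pauly, Smaga and Zhang, under their regularity assumptions and local alternatives. (i) The ratio of the required sample sizes is bounded if and only if every vector of minimal support in the row space of the hypothesis matrix lies in the row space of a single block. (ii) As the level tends to zero, the worst-case ratio converges to a fractional covering number, and in this limit no valid multiple test does better. (iii) For all-pairs comparisons of $k$ groups the limit is $k(k-1)/2$, while at fixed level and power the worst case has exact order $k^{3/2}\log k$. For $k\ge3$, many-to-one and grand-mean contrasts have unbounded cost. Under a bound on the variance ratios, we find the exact small-level limit for all three families.

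## 1. Introduction

Curves from a factorial experiment are usually compared through their mean functions. Once a global null hypothesis is rejected, one wants to know which groups or effects are responsible. Munko et al. [11] developed tests for both purposes that need neither Gaussianity nor equal covariance functions. Their global GPH test integrates a point-wise Hotelling statistic. Their multiple mGPH test splits the hypothesis matrix into blocks, computes the same statistic for each block, and rejects globally when some block is rejected. It is therefore consonant in the sense of Gabriel [7]. Part of their motivation is that such a test need not lose power.

The evidence on this point comes mainly from scalar data. There, Scheffé's identity [15] expresses the global statistic as the largest single-contrast statistic. David et al. [6] studied the power of range tests. Konietschke et al. [9] compared exact powers of the F-test and multiple contrast tests, and reported equal power at least favourable configurations. For multiple tests built from quadratic forms, [11] and the later papers [12, 14] establish asymptotic validity and compare power by simulation. We know of no earlier result that bounds the loss over all heteroscedastic models, or says for which blocks such a bound exists.

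The scalar picture does not carry over to curves, because the best contrast changes with time as the group variances do. We show that the loss is governed by the *elementary vectors* [13] of the row space of the hypothesis matrix. These are the pairwise differences in a one-way layout, and the cycles of a complete bipartite graph for a two-way interaction. The global statistic is bounded by a weighted sum of the local ones exactly when the weights cover every elementary vector. The least total weight of a cover is then the worst-case sample size ratio as the level tends to zero.

The covering condition has the same form as in Shearer's entropy inequality [5]. Its proof starts from an elementary relative of the mean projection formulas that go back to Kirchhoff, see [2, 8], and we do not claim that identity as new. Letting the level tend to zero in a Pitman efficiency is also classical [16].

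Section 2 introduces the model and the cost of a multiple test. Section 3 gives the covering inequality and Section 4 its consequences for power. Standard designs are treated in Section 5, and Section 6 concludes. All proofs are in the supplement at the end.

## 2. The Testing Problem and Its Cost

### 2.1. Model and Hypotheses

We observe curves $x_{ij}=\eta_i+\epsilon_{ij}$ on $[0,1]$, for $i\le k$ and $j\le n_i$, and put $n=\sum_i n_i$. Let $H=[H_1^\top,\dots,H_R^\top]^\top$ have $k$ columns and nonzero blocks. The global hypothesis is $H\eta\equiv0$, and the local hypotheses are $\mathcal H_{0,\ell}:H_\ell\eta\equiv0$. A right-hand side $H\eta_0$ can be removed by subtracting $\eta_0$. The index $\ell=0$ refers to the global problem, so $H_0=H$. We write $L_\ell$ for the row space of $H_\ell$.

For $x\in\mathbb R^k$, $v\in(0,\infty)^k$ and $V=\operatorname{diag}(v)$, let
$$W_\ell(x,v)=(H_\ell x)^\top(H_\ell VH_\ell^\top)^+H_\ell x .$$
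If $P_\ell(v)$ is the orthogonal projection onto $V^{1/2}L_\ell$, then
$$
W_\ell(x,v)=\|P_\ell(v)V^{-1/2}x\|^2=\max_{0\ne h\in L_\ell}\frac{(h^\top x)^2}{h^\top Vh}=\min_{H_\ell\mu=0}\sum_i\frac{(x_i-\mu_i)^2}{v_i}.\tag{1}
$$

The statistics of [11] are
$$T_{n,\ell}=\int_0^1W_\ell\big(\sqrt n\,\hat\eta(t),\hat v(t)\big)\,dt,\qquad \hat v_i(t)=\frac n{n_i}\hat\gamma_i(t,t),$$
where $\hat\eta_i$ and $\hat\gamma_i$ are the sample mean and covariance functions. Critical values come from $B$ Gaussian bootstrap samples. The GPH test compares $T_{n,0}$ with its upper bootstrap $\alpha$-quantile. The mGPH test, following an idea from [3], tests all blocks at the largest common local level whose bootstrap family-wise error rate is at most $\alpha$.

### 2.2. Assumptions

We impose the conditions of [11] throughout, together with local alternatives.

**Assumption 1.** The errors are independent centered elements of $\mathcal L_2[0,1]$, identically distributed within group $i$ with covariance function $\gamma_i$. Moreover:

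1. $\eta=n^{-1/2}\delta$ for a fixed $\delta\in\mathcal L_2^k[0,1]$.
2. $n_i/n\to\tau_i>0$ and $B\to\infty$.
3. $t\mapsto\gamma_i(t,t)$ is continuous and positive, and $\mathrm E\|\epsilon_{i1}\|_2^4<\infty$.
4. $\mathrm E\sup_{|t-t'|<u}|\epsilon_{i1}(t)\epsilon_{ij}(t)-\epsilon_{i1}(t')\epsilon_{ij}(t')|\to0$ as $u\to0$, for $j=1,2$.

### 2.3. Local Power and Cost

Let $z_1,\dots,z_k$ be independent centered Gaussian processes with covariance functions $\gamma_i/\tau_i$. Put $v_i(t)=\gamma_i(t,t)/\tau_i$ and
$$Q_\ell(\delta)=\int_0^1W_\ell\big(z(t)+\delta(t),v(t)\big)\,dt,\qquad\Delta_\ell=\int_0^1W_\ell\big(\delta(t),v(t)\big)\,dt.$$
Write $q_{\ell,\beta}$ for the upper $\beta$-quantile of $Q_\ell(0)$.

**Proposition 1.** *There is a unique $\beta\in[\alpha/R,\alpha]$ with $\mathrm P(\exists\,\ell\ge1:Q_\ell(0)>q_{\ell,\beta})=\alpha$. The global rejection probabilities of the GPH and mGPH tests converge to*
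$$\pi_G(\delta)=\mathrm P\big(Q_0(\delta)>q_{0,\alpha}\big)\quad\text{and}\quad\pi_M(\delta)=\mathrm P\big(\exists\,\ell\ge1:Q_\ell(\delta)>q_{\ell,\beta}\big).$$

A *configuration* is a model satisfying Assumption 1 with $\Delta_0>0$. Fix a target power $p\in(0,1)$. We always take $\alpha\le p/2$ and write $\Lambda=\log(1/\alpha)$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

The powers at $\sqrt s\,\delta$ are continuous in $s$, start at $\alpha$ and tend to 1. They are nondecreasing by Anderson's inequality [1]. Let $s_G$ and $s_M$ be the first values of $s$ at which they reach $p$. Multiplying all sample sizes by $s$ replaces $\delta$ by $\sqrt s\,\delta$. Thus $s_M/s_G$ is the asymptotic ratio of required sample sizes, the reciprocal of the Pitman efficiency.

For $1\le\kappa\le\infty$, let $\mathcal V_\kappa=\{v\in(0,\infty)^k:\max_iv_i\le\kappa\min_iv_i\}$, and define
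$$\operatorname{cost}_\kappa(\alpha)=\sup\frac{s_M}{s_G},$$
where the supremum is over configurations with $v(t)\in\mathcal V_\kappa$ for all $t$. The case $\kappa=\infty$ places no restriction on the heteroscedasticity.

## 3. A Covering Inequality

A nonzero $h\in L_0$ is *elementary* if no nonzero vector of $L_0$ has its support strictly contained in that of $h$. Every vector of $L_0$ supported within the support of an elementary $h$ is a multiple of $h$. Let $\mathcal E$ contain one unit elementary vector for each possible support.

A *cover* is a vector $y\in[0,\infty)^R$ with
$$\sum_{\ell\ge1:\ h\in L_\ell}y_\ell\ge1\qquad\text{for all }h\in\mathcal E.$$
The *fractional covering number* $\rho$ is the least value of $\sum_\ell y_\ell$ over all covers. It is infinite exactly when some elementary vector lies in no block.

**Theorem 1.** *Let $y\in[0,\infty)^R$. The inequality*
$$W_0(x,v)\le\sum_{\ell=1}^Ry_\ell W_\ell(x,v)\tag{2}$$
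*holds for all $x\in\mathbb R^k$ and $v\in(0,\infty)^k$ if and only if $y$ is a cover.*

In particular, if $\rho<\infty$, then $T_{n,0}\le\rho\max_{\ell\ge1}T_{n,\ell}$ for every data set with positive sample variances.

More generally, let $\rho_\kappa$ be the least value of $\sum_\ell y_\ell$ over those $y\ge0$ that satisfy (2) on $\mathbb R^k\times\mathcal V_\kappa$. Theorem 1 gives $\rho_\infty=\rho$.

**Remark 1 (Single Contrasts).** If every block has one row, then $\rho$ is either $|\mathcal E|$ or infinite. The elementary vectors form the unique minimal family of rows with finite $\rho$, and further rows do not reduce it.

**Remark 2 (The Role of Time).** Suppose that $\rho<\infty$ and that $v(t)$ is always a multiple of one fixed vector. The weights in Lemma S1 then do not depend on $t$, so $\Delta_0\le\operatorname{rank}(H)\max_{\ell\ge1}\Delta_\ell$. Any excess of $\rho$ over the rank is thus due to variance ratios that change along the curves.

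## 4. The Worst-Case Cost

Theorem 1 compares signals. The critical values also depend on the correlation functions, which are unrestricted. The next theorem shows that they do not increase the cost to first order, uniformly over all configurations.

**Theorem 2.** *Let $1\le\kappa\le\infty$.*

1. *For every $\alpha\le p/2$,*
$$\operatorname{cost}_\kappa(\alpha)\le\rho_\kappa\big(1+C\Lambda^{-1/4}\log(2R)\big).$$
2. *$\operatorname{cost}_\kappa(\alpha)\to\rho_\kappa$ as $\alpha\to0$.*
3. *If some elementary vector lies in no block, then $\operatorname{cost}_\infty(\alpha)=\infty$ for every $\alpha\le p/2$. Moreover, for each $\varepsilon>0$ some configuration has $\pi_G(\delta)>1-\varepsilon$ and $\pi_M(\delta)<\alpha+\varepsilon$.*

One might hope to avoid this cost with other local statistics, unequal local levels or a stepwise procedure. Call a sequence of multiple tests *valid at level $\alpha$* if, whenever $H_\ell\theta\equiv0$, its probability of rejecting $\mathcal H_{0,\ell}$ under $\eta=n^{-1/2}\theta$ has upper limit at most $\alpha$. Strong family-wise error control along these sequences implies validity, and the mGPH test is valid.

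**Theorem 3.** *Let $0<\rho'<\rho_\kappa$. There are a Gaussian configuration with $v(t)\in\mathcal V_\kappa$ and an $\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$, $s\le\rho's_G$ and $\eta=\sqrt{s/n}\,\delta$, the probability that a valid procedure rejects any local hypothesis has upper limit at most $p/2$. This holds even for procedures that use knowledge of the configuration.*

As $\alpha\to0$, the mGPH test therefore has the smallest worst-case cost, relative to the GPH test, among all valid procedures for the same local hypotheses.

## 5. Factorial Designs

### 5.1. One-Way Layout

If $L_0$ is the space of all contrasts, the elementary vectors are the multiples of $e_i-e_j$, where $e_i$ is the $i$th unit vector. Tukey-type contrasts therefore have $\rho=\binom k2$. For $k\ge3$, Dunnett-type and grand-mean contrasts have $\rho=\infty$. The next theorem interpolates between equal and arbitrary variances.

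**Theorem 4.** *For $k\ge3$ and $1\le\kappa<\infty$, the limit $\rho_\kappa$ of the cost is as follows.*

| Contrasts | Rows | $\rho_\kappa$ |
|---|---|---|
| Tukey | $e_i-e_j,\ i<j$ | $\binom k2\dfrac{\kappa+1}{\kappa+k-1}$ |
| Dunnett | $e_j-e_1,\ j\ge2$ | $(k-1)(\kappa+1)$ |
| Grand mean | $e_i-\mathbf 1/k$ | $k-1+\dfrac{(k-2)(\kappa-1)}k$ |

For $\kappa>1$, Tukey-type contrasts are at least as good in this sense as grand-mean contrasts exactly when $\kappa\ge\binom{k-1}2$. Unbalanced samples alone can make $\kappa$ large. The group sizes $292,177,10,19$ of the electrocardiogram example in [11] would give $\kappa=29.2$ under equal covariance functions. The three worst-case limits for this $\kappa$ are about $5.6$, $90.6$ and $17.1$.

For all-pairs comparisons we can also find the order of the cost jointly in the level and the number of groups.

**Theorem 5.** *For Tukey-type contrasts, all $k\ge2$ and all $\alpha\le p/2$,*
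$$c\,G\le\operatorname{cost}_\infty(\alpha)\le C\,G,\qquad G=\frac{k^2(\Lambda+\log k)}{\Lambda+\sqrt{k\Lambda}}.$$
*In particular, at a fixed level the cost has exact order $k^{3/2}\log k$.*

The global test has no corresponding guarantee against the multiple test.

**Proposition 2.** *For Tukey-type contrasts, $k\ge3$ and every $\alpha\le p/2$, the infimum of $s_M/s_G$ is zero, even over configurations with $v(t)\equiv\mathbf 1$.*

### 5.2. Two-Way Layout

Consider an $a\times b$ design with $a,b\ge2$. The split into two main effects and the interaction, suggested in [11], has the space of all contrasts as $L_0$. Every nonzero vector in one of its three blocks involves at least four cells. No block contains a difference of two cells, so $\operatorname{cost}_\infty(\alpha)=\infty$.

If the global hypothesis is the absence of interaction, $L_0$ consists of the tables with zero margins. This is the cycle space of $K_{a,b}$, whose elementary vectors alternate in sign along a cycle [13]. For $a,b\ge3$, the usual $2\times2$ interaction contrasts therefore have unbounded cost. A family of single contrasts has bounded cost only if it contains every cycle, and then
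$$\rho=\sum_{m=2}^{\min(a,b)}\binom am\binom bm\frac{m!\,(m-1)!}2 .$$
This equals $15$, $204$ and $3940$ for $a=b=3,4,5$.

### 5.3. Multivariate Curves

For $\nu$-variate observations, as in [12, 14], the point-wise statistic for equal means in a set $S$ of groups is
$$W_S=\min_{\mu\in\mathbb R^\nu}\sum_{i\in S}(x_i-\mu)^\top\Gamma_i^{-1}(x_i-\mu).$$
Here the covering inequality takes the form of Helly's theorem.

**Theorem 6.** *Let $k\ge2$, $S_1,\dots,S_R\subseteq\{1,\dots,k\}$ and $y\ge0$. Then $W_{\{1,\dots,k\}}\le\sum_\ell y_\ell W_{S_\ell}$ holds for all $x_i\in\mathbb R^\nu$ and all positive definite $\Gamma_i$ if and only if $\sum_{\ell:S_\ell\supseteq S}y_\ell\ge1$ for every set $S$ of $\min(\nu+1,k)$ groups.*

Thus pairwise statistics do not control the global statistic once $\nu\ge2$ and $k\ge3$.

## 6. Discussion and Outlook

Whether the mGPH test keeps a guaranteed share of the efficiency of the GPH test can be read off from the blocks, before any data are seen. Among single contrasts in a one-way layout, this requires all pairs. Blocks of higher rank locate a difference less precisely but can be much cheaper. Testing equality within every set of $m\ge2$ groups gives $\rho=\binom k2/\binom m2$, which is $k/(k-2)$ when one group is left out at a time.

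These are worst-case statements about limiting local power, with $n\to\infty$ taken first. They do not conflict with good power in particular simulations, and we have not optimized the constants. The order of the cost at a fixed level for general designs remains open.

# Supplement

## S1. Auxiliary Theorems

**Lemma S1.** *Let $P$ be the orthogonal projection onto a subspace $L\ne\{0\}$ of $\mathbb R^k$. Then $P=\sum_uw_uuu^\top$, where the $u$ are unit elementary vectors of $L$, $w_u\ge0$ and $\sum_uw_u=\dim L$.*

*Proof.* We use induction on $r=\dim L$, the case $r=1$ being clear. Put $a_i=Pe_i$, so that $\sum_ia_ia_i^\top=P$ and $\sum_i\|a_i\|^2=r$. If $a_i\ne0$, the space $\{h\in L:h_i=0\}$ has dimension $r-1$ and projection $P^{(i)}=P-a_ia_i^\top/\|a_i\|^2$. Its elementary vectors are elementary in $L$. Since
$$\sum_{i:a_i\ne0}\|a_i\|^2P^{(i)}=(r-1)P,$$
the representation follows. Taking traces gives the sum of the weights. ∎

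**Lemma S2.** *Let $h\in\mathcal E$, and let $v^{h,N}$ equal $1$ on the support of $h$ and $N$ elsewhere. If $h\in L_\ell$, then $W_\ell(h,v^{h,N})=1$. Otherwise $W_\ell(h,v^{h,N})\to0$ as $N\to\infty$.*

*Proof.* With $V=\operatorname{diag}(v^{h,N})$ we have $(g^\top h)^2\le g^\top Vg$ for all $g$, with equality at $g=h$. If $h\notin L_\ell$, no nonzero $g\in L_\ell$ vanishes off the support of $h$. Then $g^\top Vg\ge\varepsilon N\|g\|^2$ on $L_\ell$ for some $\varepsilon>0$. Both claims follow from (1). ∎

In the next two lemmas, $Y\ne0$ is a centered Gaussian element of a separable Hilbert space, with covariance eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. Put $\sigma^2=\sum_j\lambda_j^2$, so $\lambda\le\sigma$. The variable
$$X=\|Y\|^2-\mathrm E\|Y\|^2=\sum_j\lambda_j(\xi_j^2-1),$$
with independent standard normal $\xi_j$, has variance $2\sigma^2$. Let $d(\alpha)$ be its upper $\alpha$-quantile, and put
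$$\omega(\alpha)=\sigma\sqrt{\log(1/\alpha)}+\lambda\log(1/\alpha).$$

We use two published inequalities, which pass from finite to infinite sums by a limit:

- Laurent and Massart [10, Lemma 1]: $\mathrm P(X\ge2\omega(\alpha))\le\alpha$.
- Carbery and Wright [4, Theorem 8]: a nonzero Gaussian polynomial $f$ of degree at most two satisfies $\mathrm P\big(|f|\le\varepsilon(\mathrm Ef^2)^{1/2}\big)\le C\sqrt\varepsilon$, with an absolute constant $C$.

**Lemma S3.** *Let $\alpha\le1/2$.*

1. *$-2\sigma\le d(\alpha)\le2\omega(\alpha)$.*
2. *If $\Lambda\ge100$, then $d(\alpha)\ge\omega(\alpha)/32$.*
3. *If $Y'\neq0$ has eigenvalues $\lambda_j'\le\lambda_j$, its centered quantiles satisfy*
$$d'(\alpha/R)\le d(\alpha)+4\sigma\big(1+\log(12R)\big).$$

*Proof.* Part 1 follows from the Chebyshev and Laurent–Massart inequalities. For the other parts, note that $u^2\le-\frac12\log(1-2u)-u\le2u^2$ on $[0,1/4]$. Hence
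$$\theta^2\sigma^2\le\log\mathrm Ee^{\theta X}\le2\theta^2\sigma^2\qquad\text{for }0\le\theta\le1/(4\lambda).\tag{S1}$$

*Part 2.* Suppose first that $\lambda\sqrt\Lambda\le\sigma$, and take $\theta=\sqrt\Lambda/(8\sigma)$. By (S1) and the Paley–Zygmund inequality, the event $e^{\theta X}\ge\frac12\mathrm Ee^{\theta X}$ has probability at least $\frac14e^{-6\Lambda/64}>\alpha$. On this event,
$$X\ge\theta\sigma^2-\frac{\log2}{\theta}\ge\frac{\sigma\sqrt\Lambda}{16}\ge\frac{\omega(\alpha)}{32}.$$

Suppose next that $\sigma<\lambda\sqrt\Lambda$. With probability at least $\frac12\mathrm P(\xi_1^2\ge\Lambda)>\alpha$, we have $\xi_1^2\ge\Lambda$ and the other terms of $X$ sum to at least $-2\sigma$. Then $X\ge\lambda(\Lambda-1-2\sqrt\Lambda)\ge\omega(\alpha)/4$.

*Part 3.* Gamma laws are self-decomposable, so $\lambda_j\xi_j^2$ is distributed as $\lambda_j'\xi_j^2$ plus an independent variable. Thus $X$ is distributed as $X'$ plus an independent centered variable of variance at most $2\sigma^2$. Chebyshev's inequality gives
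$$\mathrm P(X'>u+2\sigma)\le2\,\mathrm P(X>u)\qquad\text{for all }u.\tag{S2}$$

We bound the right side by a first-passage argument of Hoffmann-Jørgensen type. Let $J$ be the first index at which the partial sums of $X$ exceed $u_0=d(\alpha)+2\sigma\ge0$. Chebyshev's inequality for the terms after $J$ gives $\mathrm P(J<\infty)\le2\,\mathrm P(X>d(\alpha))=2\alpha$.

The hazard rate of $\chi_1^2$ is at least $1/2$. Given $J=j$ and $\xi_1,\dots,\xi_{j-1}$, the overshoot is therefore stochastically smaller than an exponential variable with mean $2\sigma$. Applying (S1) to the terms after $J$, we obtain
$$\mathrm E\big[e^{(X-u_0)/(4\sigma)}\,\big|\,J<\infty\big]\le2e^{1/8}<3.$$
Since $X>u_0$ forces $J<\infty$, it follows that $\mathrm P(X>u_0+w)\le6\alpha e^{-w/(4\sigma)}$ for $w\ge0$. Take $w=4\sigma\log(12R)$ and use (S2). ∎

For a shift $\mu$ with $D=\|\mu\|^2$, we have
$$\|Y+\mu\|^2-\mathrm E\|Y\|^2=D+Z,\qquad\mathrm EZ=0,\quad\operatorname{Var}Z\le2\sigma^2+4\sigma D,\tag{S3}$$
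where $Z=X+2\langle Y,\mu\rangle$. The level-$\alpha$ test has power $\mathrm P(D+Z>d(\alpha))$.

**Lemma S4.** *Let $\alpha\le p/2$. If the power is at least $p$, then*
$$D\ge c\,\omega(\alpha)\qquad\text{and}\qquad d(\alpha)\le D(1+C\Lambda^{-1/4}).$$
*Conversely, if $D\ge C\omega(\alpha)$, then the power is at least $p$.*

*Proof.* By the Carbery–Wright inequality, there is $\varepsilon=\varepsilon(p)>0$ with $\mathrm P(|X-d(\alpha)|\le\varepsilon\sigma)\le p/4$. Power at least $p$ then implies
$$\frac p4\le\mathrm P\big(D+2\langle Y,\mu\rangle>\varepsilon\sigma\big)\le\frac{D^2+4\sigma D}{\varepsilon^2\sigma^2}.$$
So $D\ge c\sigma$. By (S3) and Chebyshev's inequality,
$$d(\alpha)\le D+C\sqrt{\sigma D}\le CD.$$
If $\Lambda\ge100$, Lemma S3(2) now gives $\omega(\alpha)\le CD$. Otherwise $\omega(\alpha)\le110\sigma\le CD$. In both cases $\sigma\le CD\Lambda^{-1/2}$, which gives the stated bound on $d(\alpha)$.

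The converse follows from (S3) and Chebyshev's inequality, because $d(\alpha)\le2\omega(\alpha)$ and $\sigma\le2\omega(\alpha)$. ∎

The last lemma joins finitely many scalar problems into one model with continuous curves.

**Lemma S5.** *For $m\le M$, let $x^m\in\mathbb R^k$, $v^m\in\mathcal V_\kappa$ and $l_m>0$, with $\sum_ml_m=1$. For every $\varepsilon>0$ there are continuous functions $g_m$ such that the Gaussian model*
$$z=\sum_mg_m(V^m)^{1/2}\xi^m,\qquad\delta=\sum_mg_mx^m,$$
*with independent $\xi^m\sim N(0,I_k)$, satisfies Assumption 1 and $v(t)\in\mathcal V_\kappa$. Moreover, for all $\ell\ge0$, $s\ge0$ and all values of the $\xi^m$,*
$$\Big|Q_\ell(\sqrt s\,\delta)-\sum_ml_m\|P_\ell(v^m)\zeta^m\|^2\Big|\le\varepsilon\sum_m\|\zeta^m\|^2,\tag{S4}$$
*where $\zeta^m=\xi^m+\sqrt s\,(V^m)^{-1/2}x^m$.*

*Proof.* Split $[0,1]$ into intervals of lengths $l_m$. Change their indicators on a set of measure at most $\varepsilon$ to obtain continuous $g_m$ with $\sum_mg_m^2=1$. Then $v(t)=\sum_mg_m(t)^2v^m$ lies in the convex set $\mathcal V_\kappa$. Errors distributed as $\sqrt{\tau_i}\,z_i$ satisfy Assumption 1.

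The sum inside the absolute value in (S4) is the integral of a step function. It agrees with the integrand of $Q_\ell$ off the exceptional set. On that set both lie in $[0,\sum_m\|\zeta^m\|^2]$, by the bound $W_\ell(x,v)\le\sum_ix_i^2/v_i$ and the Cauchy–Schwarz inequality. ∎

## S2. Proofs

Put $Y_\ell(t)=P_\ell(v(t))V(t)^{-1/2}z(t)$. By (1), $Q_\ell(\sqrt s\,\delta)$ is the squared norm of $Y_\ell$ shifted by a vector of squared norm $s\Delta_\ell$. The symbols $\lambda,\sigma,d,\omega$ refer to $Y_0$, and carry the index of a block when they refer to that block. Since $L_\ell\subseteq L_0$, the element $Y_\ell$ is an orthogonal projection of $Y_0$ in $\mathcal L_2^k[0,1]$. By the min–max principle, its ordered eigenvalues are at most those of $Y_0$.

**Proof of Proposition 1.** The sample covariance functions do not depend on $\delta$. The central limit theorem, the uniform consistency of $\hat v$ and the continuity of the integral functional, all shown in the supplement of [11], give $(T_{n,\ell})_\ell\to(Q_\ell(\delta))_\ell$ in distribution. By [11, Theorems 2 and 4], the bootstrap laws converge in probability to those of $Q_0(0)$ and $(Q_\ell(0))_{\ell\ge1}$.

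Each $Q_\ell(0)$ has a continuous distribution function that increases strictly on $[0,\infty)$. At any fixed local level $b\in(0,1)$, the empirical bootstrap quantiles therefore converge in probability to $q_{\ell,b}$. The empirical family-wise error rate converges in probability to
$$F(b)=\mathrm P\big(\exists\,\ell\ge1:Q_\ell(0)>q_{\ell,b}\big).$$

This function is $R$-Lipschitz and satisfies $b\le F(b)\le Rb$. For $b'>b$ there is $\theta<1$ with
$$F(b')-F(b)\ge\mathrm P\Big(\theta<\max_{\ell\ge1}Q_\ell(0)/q_{\ell,b}<1\Big).$$
The maximum is the square of a nonzero continuous seminorm on the support of $z$, which is a linear space. So this probability is positive, and $F$ increases strictly.

By monotonicity, the selected local level converges in probability to $\beta=F^{-1}(\alpha)$, and the critical values converge to $q_{\ell,\beta}$. The claim follows because the $Q_\ell(\delta)$ have no atoms. ∎

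**Proof of Theorem 1.** Let $y$ be a cover and fix $v$. Diagonal scaling preserves supports, so Lemma S1 gives
$$P_0(v)=\sum_{h\in\mathcal E}w_hu_hu_h^\top,\qquad u_h=\frac{V^{1/2}h}{\|V^{1/2}h\|}.$$
Let $A_\ell$ be the part of this sum with $h\in L_\ell$. Then $A_\ell\preceq I$ and $A_\ell=P_\ell(v)A_\ell P_\ell(v)$, so $A_\ell\preceq P_\ell(v)$. The covering condition yields
$$P_0(v)\preceq\sum_\ell y_\ell A_\ell\preceq\sum_\ell y_\ell P_\ell(v),$$
which is (2).

Conversely, evaluate (2) at $(h,v^{h,N})$ and apply Lemma S2. Note that both directions use only $L_\ell\subseteq L_0$. ∎

**Proof of Theorem 2.** *Part 1.* Assume $\rho_\kappa<\infty$. Rescale $\delta$ so that $s_G=1$, and put $D=\Delta_0$ and $\varepsilon=\Lambda^{-1/4}\log(2R)$. Integrating (2) gives a block $\ell$ with $\Delta_\ell\ge D/\rho_\kappa$.

Lemma S4 gives $\sigma\le CD\Lambda^{-1/2}$ and $d(\alpha)\le D(1+C\Lambda^{-1/4})$. Since $\beta\ge\alpha/R$ and $\Lambda\ge\log2$, Lemma S3(3) yields
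$$d_\ell(\beta)\le D(1+C_1\varepsilon),$$
where $C_1$ depends only on $p$.

For $K>C_1$, choose $s$ with $s\Delta_\ell=D(1+K\varepsilon)$. By (S3) and $\sigma_\ell\le\sigma$, block $\ell$ is accepted with probability at most
$$\frac{C\Lambda^{-1/2}(1+K\varepsilon)}{(K-C_1)^2\varepsilon^2}\le\frac{C(1+K)}{(K-C_1)^2}.$$
Here we used $\Lambda^{-1/2}\le C\min(\varepsilon,\varepsilon^2)$. The bound is at most $1-p$ for some $K$ depending only on $p$. Hence $s_M\le s\le\rho_\kappa(1+K\varepsilon)$.

*Part 2.* The upper bound follows from part 1. The lower bound follows from Theorem 3, whose proof below does not use Theorem 2.

*Part 3.* Let $h\in\mathcal E$ lie in no block. Take constant Gaussian curves with $v=v^{h,N}$ and $\delta=h$. By Lemma S2, $Q_0(\sqrt s\,\delta)$ is noncentral chi-squared with noncentrality $s$ for every $N$, whereas $\Delta_\ell\to0$ for $\ell\ge1$.

Each $\sqrt{Q_\ell(0)}$ has a chi distribution that does not depend on $N$ and has a bounded density. Also
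$$\sqrt{Q_\ell(\sqrt s\,\delta)}\le\sqrt{Q_\ell(0)}+\sqrt{s\Delta_\ell}.$$
Hence $\pi_M(\sqrt s\,\delta)\to\alpha$ as $N\to\infty$, for every fixed $s$. Both assertions follow. ∎

**Proof of Theorem 3.** Fix $\rho''\in(\rho',\rho_\kappa)$. Let $\mathcal A$ be the convex hull of the vectors $(W_\ell(x,v))_{\ell\ge1}$ with $v\in\mathcal V_\kappa$ and $W_0(x,v)=1$.

Suppose that $\mathcal A$ misses the open set $(-\infty,1/\rho'')^R$. Separation then gives $y\ge0$ with $\sum_\ell y_\ell=\rho''$ and $y^\top a\ge1$ on $\mathcal A$. This contradicts $\rho''<\rho_\kappa$. After absorbing convex weights into the vectors $x$, we thus obtain pairs $(x^m,v^m)$, $m\le M$, with
$$\sum_mW_0(x^m,v^m)=1,\qquad\sum_mW_\ell(x^m,v^m)<\frac1{\rho''}\quad(\ell\ge1).$$

Apply Lemma S5 with $l_m=1/M$. Taking $s=0$ in (S4) gives $\lambda\le1/M+\varepsilon$. Taking all $\xi^m=0$ gives $\Delta_0\to1/M$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\lambda/\Delta_0<\rho''/\rho'$. Lemma S3(1), (S3) and Chebyshev's inequality imply
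$$\limsup_{\alpha\to0}\frac{s_G}{2\Lambda}\le\frac\lambda{\Delta_0}<\frac{\rho''}{\rho'}.\tag{S5}$$

For a block $\ell$, let $\mu^m$ attain the minimum in (1) at $(x^m,v^m)$. Put $\theta=\sum_mg_m\mu^m$, so $H_\ell\theta\equiv0$. Under $\sqrt{s/n}\,\delta$ and under $\sqrt{s/n}\,\theta$, each curve is a combination of the $g_m$ with independent normal coefficients. The squared Mahalanobis distance between the two laws of all coefficients is
$$s\sum_{m,i}\frac{n_i}{n\tau_i}\,\frac{(x_i^m-\mu_i^m)^2}{v_i^m}\ \longrightarrow\ s\sum_mW_\ell(x^m,v^m)\le\frac s{\rho''}.$$

Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma and a union bound, the probability of any rejection has upper limit at most
$$R\,\Phi\Big(\sqrt{s/\rho''}-\Phi^{-1}(1-\alpha)\Big).$$
Since $\Phi^{-1}(1-\alpha)\sim\sqrt{2\Lambda}$, (S5) shows that this tends to zero as $\alpha\to0$, uniformly in $s\le\rho's_G$. ∎

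**Proof of Theorem 4.** In each case we first prove (2) with all $y_\ell$ equal to a number $y$.

*Tukey.* Let $\theta$ be the minimum of $\sum_{i<j}W_{ij}/W_0$ over nonconstant $x$, where $W_{ij}=(x_i-x_j)^2/(v_i+v_j)$. A minimizer centered by $\sum_ix_i/v_i=0$ satisfies
$$\theta x_i=\sum_{j\ne i}a_{ij}(x_i-x_j),\qquad a_{ij}=\frac{v_i}{v_i+v_j}\ge\frac1{\kappa+1}.$$
As in Dobrushin's bound for spectral gaps, choose $i$ and $j$ with $x_i$ maximal and $x_j$ minimal, and subtract their equations. Since $a_{ij}+a_{ji}=1$,
$$(\theta-1)(x_i-x_j)=\sum_{m\ne i,j}\big[a_{im}(x_i-x_m)+a_{jm}(x_m-x_j)\big]\ge\frac{k-2}{\kappa+1}(x_i-x_j).$$
So $y=(\kappa+1)/(\kappa+k-1)$ works.

*Dunnett.* Taking $\mu=x_1\mathbf 1$ in (1) gives
$$W_0\le\sum_{j\ge2}\frac{(x_j-x_1)^2}{v_j}\le(\kappa+1)\sum_{j\ge2}W_{1j}.$$
So $y=\kappa+1$ works.

*Grand mean.* Normalize to $1=v_1\le v_2\le\dots\le v_k\le\kappa$. Put $S=\sum_iv_i$ and $A=2+(k-2)\kappa\ge k$, so that $S\le A+v_2-1$. A contrast $h$ satisfies $\sum_{i\ge2}h_i^2\ge\|h\|^2/k$. Therefore
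$$A\,h^\top Vh\ge A\Big(1+\frac{v_2-1}k\Big)\|h\|^2\ge S\|h\|^2.$$
The local statistics are $W_i=(x_i-\bar x)^2/f_i$ with $f_i=(1-2/k)v_i+S/k^2$. By the Cauchy–Schwarz inequality,
$$(h^\top x)^2\le\sum_if_ih_i^2\cdot\sum_iW_i\le\Big(1-\frac2k+\frac A{k^2}\Big)\,h^\top Vh\,\sum_iW_i.$$
So $y=1-2/k+A/k^2$ works.

*Sharpness.* Take $x=e_i-e_j$, with $v_i=v_j=1$ and all other variances equal to $\kappa$. In the Dunnett case, require $i,j\ge2$. In all three cases $W_0=2=y\sum_\ell W_\ell$. Now sum over all such pairs. By symmetry every local statistic has the same total, and the total of $W_0$ is $Ry$ times as large. Any weights satisfying (2) therefore sum to at least $Ry$. Thus $\rho_\kappa=Ry$, which gives the table. ∎

**Proof of Theorem 5.** *Upper bound.* Let $K_{ab}$ be the cross-covariance kernel of coordinates $a$ and $b$ of $Y_0$, so $\sigma^2=\sum_{a,b}\|K_{ab}\|_2^2$. The projection that maps $Y_0$ to $Y_{ij}$ involves only coordinates $i$ and $j$. Hence $\sigma_{ij}^2\le\sum_{a,b\in\{i,j\}}\|K_{ab}\|_2^2$, and
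$$\sum_{i<j}\sigma_{ij}^2\le(k-1)\sigma^2,\qquad\sum_{i<j}\sigma_{ij}\le k^{3/2}\sigma.$$

Also $\lambda_{ij}\le\min(\lambda,\sigma_{ij})$. Put $\Lambda'=\Lambda+2\log k\ge1$. Using $\sigma\le\omega(\alpha)/\sqrt\Lambda$ and $\lambda\le\omega(\alpha)/\Lambda$, we obtain
$$\sum_{i<j}\omega_{ij}(\alpha/R)\le k^{3/2}\sigma\sqrt{\Lambda'}+\Lambda'\min(k^2\lambda,k^{3/2}\sigma)\le\frac{2k^2\Lambda'\,\omega(\alpha)}{\max(\Lambda,\sqrt{k\Lambda})}\le8G\,\omega(\alpha).$$

If $s_G=1$, Theorem 1 and Lemma S4 give $\sum_{i<j}\Delta_{ij}\ge\Delta_0\ge c\,\omega(\alpha)$. Some pair therefore has $\Delta_{ij}\ge c\,\omega_{ij}(\alpha/R)/G$. The converse part of Lemma S4 gives $s_M\le CG$.

*Lower bound.* Let $k'=\lfloor k/2\rfloor$, and let $\mathcal P$ be the set of pairs $i<j$ with $i\le k'$. Then $|\mathcal P|\ge k^2/5$. For large $N$, apply Lemma S5 with $\varepsilon=N^{-2}$ and the following segments.

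- Each pair in $\mathcal P$ has a segment of length $1/N$, with $x=\sqrt N\,h$ and $v=v^{h,N}$, where $h=(e_i-e_j)/\sqrt2$.
- The remaining segment has $x=0$, with $v_i=N^{k'+1-i}$ for $i\le k'$ and $v_i=1$ otherwise. Its normal vector is denoted by $\xi$.

Put $U_{ij}=\xi_i^2$ for $(i,j)\in\mathcal P$, and $U_{ij}=(\xi_i-\xi_j)^2/2$ for the other pairs. As $N\to\infty$, (S4) and Lemma S2 give the convergences in distribution
$$Q_0(\sqrt s\,\delta)\to\chi^2_{k-1}+s|\mathcal P|,\qquad\big(Q_{ij}(\sqrt s\,\delta)\big)_{i<j}\to\big(U_{ij}+s\mathbf 1_{\mathcal P}(i,j)\big)_{i<j}.$$
By Lemma S3(1) and Chebyshev's inequality,
$$\limsup_{N\to\infty}s_G\le C\,\frac{\sqrt{k\Lambda}+\Lambda}{k^2}.\tag{S6}$$

All $U_{ij}$ are $\chi_1^2$ variables. By the argument of Proposition 1, all local critical values converge to the upper $\alpha$-quantile $q$ of $\max_{i<j}U_{ij}$. A single $U_{ij}$ gives $q\ge\Lambda-C$. Half the squared range of the $\xi_i$ with $i>k'$ is $(4+o_P(1))\log k$ as $k\to\infty$. Since $\alpha\le1/2$, this gives $q\ge3\log k-C$ for all $k$. Combining the two bounds with weights $1/6$ and $5/6$ yields
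$$s_1:=q-2\log(4k/p)\ge\frac{\Lambda+\log k}6-C_2,$$
where $C_2>0$ depends only on $p$.

Suppose that $\Lambda+\log k\ge12C_2$. The limiting power of the multiple test at $s_1$ is at most
$$\alpha+k\,\mathrm P(\xi_1^2>q-s_1)\le\frac p2+ke^{-(q-s_1)/2}=\frac{3p}4.$$
Hence $\liminf_Ns_M\ge s_1\ge(\Lambda+\log k)/12$. Together with (S6), this proves the lower bound.

If $\Lambda+\log k<12C_2$, then $G\le C$. Take constant Gaussian curves with $v=\mathbf 1$. Lemma S4 gives $s_G\Delta_0\le C$. All local statistics are functions of $P_0(\mathbf 1)(z+\sqrt s\,\delta)$, whose law is within total variation distance $\sqrt{s\Delta_0}$ of its null law. Thus $s_M\Delta_0\ge p^2/4$, and again $s_M/s_G\ge cG$. ∎

**Proof of Proposition 2.** Let $z_1$ and $z_2$ have covariance function $e^{-N|t-t'|}$, and let the other $z_i$ be constant standard normal curves. The corresponding Gaussian errors satisfy Assumption 1. Take $\delta=e_1-e_2$, so $\Delta_0=\Delta_{12}=2$.

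As $N\to\infty$ we have $\sigma_{12}\to0$, so $s_M\to0$ by Lemma S4. On the other hand,
$$\lambda\ge\operatorname{Var}\int_0^1\frac{z_1(t)-z_3(t)}{\sqrt2}\,dt\ge\frac12.$$
The same lemma keeps $s_G$ bounded away from zero. ∎

**Proof of Theorem 6.** The statistic $W_S$ is the Wald statistic of the space $L_S$ of vectors $(h_1,\dots,h_k)\in(\mathbb R^\nu)^k$ with $\sum_ih_i=0$ and $h_i=0$ off $S$.

Given the $\Gamma_i$, choose in each group an orthonormal basis that diagonalizes $\Gamma_i$. The full space $L_{\{1,\dots,k\}}$ has codimension $\nu$, so its elementary vectors have at most $\nu+1$ nonzero coordinates in these bases. Each therefore lies in some $L_S$ with $|S|=\min(\nu+1,k)$. Theorem 1 gives sufficiency.

Conversely, fix such a set $S$. Let $h_i$, $i\in S$, be the vertices of a nondegenerate simplex centered at zero, and let $h_i=0$ otherwise. Up to scale, the only linear relation among the vertices is $\sum_ih_i=0$. Choose $h_i/\|h_i\|$ as the first basis vector of group $i\in S$. Then $h$ is elementary, and it lies in $L_{S_\ell}$ exactly when $S\subseteq S_\ell$. Theorem 1 gives necessity. ∎
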